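# Sharp Degree Asymptotics for the Rational Approximate SVD of Multiplexed Systems on the Unit Circumference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix that is holomorphic on the unit circumference can be reduced to pseudo-circulant blocks by holomorphic para-unitary factors, but when its singular values are multiplexed no such factors make it diagonal. We determine how close rational factors can get. For a fixed multiplexed matrix $A$, the least uniform norm of the off-diagonal part of $U^PAV$, over complex rational para-unitary $U,V$ of McMillan degree at most $n$, is
$$\exp\Big(-(1+o(1))\,\pi\sqrt{2n/\ell(A)}\Big).$$
The number $\ell(A)$ is the least cost of rearranging the singular values into continuous periodic functions, where passing from one analytic branch to another at a contact of order $m$ costs $1/m$. If the $M$ singular values are distinct as functions, form $R$ orbits and meet only in pairs and to first order, then $\ell(A)=2(M-R)$. In general the pseudo-circulant blocks cannot be treated separately: appending one decoupled scalar channel can reduce the required degree by an arbitrarily large factor.

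## 1 Introduction

The singular value decomposition (SVD) turns a narrowband multiple-input multiple-output channel into independent scalar channels. For a broadband channel $A(z)$ one seeks the same effect from lossless filter banks, that is, from para-unitary matrices: $UU^P=I$, where $U^P(z):=U(1/\bar z)^H$. Iterative algorithms [4, 5] compute polynomial factors that diagonalize $A(z)$ approximately, and the existence of such approximations is discussed in [8].

The exact problem is by now well understood. If $A(z)$ is holomorphic on the unit circumference $S^1$, it has an SVD in Puiseux series [2, 6]. A fractional index is forced by sign changes of the singular values, and by *multiplexing*, in which a turn around $S^1$ permutes them [6, 7]. Barbarino [1] showed that complex diagonal entries remove the first obstruction, and that the second can be confined to the pseudo-circulant blocks of a holomorphic decomposition $A=UCV^P$.

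The subchannels within one block remain coupled. We ask what it costs to decouple them: *how many delays must the filter banks have for the crosstalk to be at most $\varepsilon$ at every frequency?* The number of delays is the McMillan degree, denoted by $\deg$, so we study
$$E_n(A):=\inf_{U,V}\ \max_{z\in S^1}\big\|\operatorname{off}\big(U^P(z)A(z)V(z)\big)\big\|.\tag{1}$$
Here $U,V$ are rational para-unitary matrices with complex coefficients and degree at most $n$, and $\operatorname{off}$ deletes the diagonal.

A diagonal entry of $U^PAV$ is periodic, so in a multiplexed system it must at some point leave one singular value for another. To each way $d$ of doing this we assign a cost $\ell(d)$, the sum of the reciprocal orders of the contacts that it uses. We first show that accuracy $\varepsilon$ along $d$ needs degree at least
$$\Big(\frac{\ell(d)}{2\pi^2}+o(1)\Big)\log^2\frac1\varepsilon,\qquad \varepsilon\to0 .$$
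Then we construct exactly para-unitary factors that attain this bound. Minimizing over $d$ gives the leading term of $\log E_n(A)$ for every fixed multiplexed $A$, with no assumption on rank, multiplicities or crossings.

The closest earlier results are scalar. Newman [9] discovered the root-exponential rational approximation of $|x|$, and Stahl [11] found its exact asymptotics. For continuous piecewise analytic functions on an interval, the upper bound with the sharp constant in the exponent is due to Vyacheslavov [10], and a matching lower bound for every such function appears in [12, Theorem 12.1]. Our lower bound follows the classical Hankel operator approach [13], in which distinct singularities contribute independently (compare [14]). The main difficulty is the upper bound. The singular vectors to be followed are discontinuous, the factors must be exactly unitary, and an entrywise approximation does not control the McMillan degree up to the right constant. We know of no earlier determination of the rate in (1), even for a $2\times2$ multiplexed matrix.

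## 2 Arrangements of the Singular Values

Let $A(z)$ be $M\times N$ and holomorphic on $S^1$. Passing to $A^P$ if necessary, we suppose $M\le N$. We write $j$ for the imaginary unit, $A(\Omega):=A(e^{j\Omega})$, and $\|\cdot\|$ for the spectral norm.

**Theorem 1** ([3]; see [1, 2] for this setting). *On the real line $A(\Omega)=\widetilde U(\Omega)\Sigma(\Omega)\widetilde V(\Omega)^H$, where $\widetilde U,\widetilde V$ are analytic and unitary, and $\Sigma$ is diagonal with real analytic entries $\sigma_1,\dots,\sigma_M$.*

The shift $\Omega\mapsto\Omega+2\pi$ permutes the functions $|\sigma_a|$ [1]. We call $A$ *multiplexed* if some $|\sigma_a|$ is not $2\pi$ periodic. A sign change alone does not count.

Fix *nodes* $\Omega_1<\dots<\Omega_J<\Omega_1+2\pi$, with $J\ge3$, and extend them periodically. We require them to include all the points where two non-identical functions $|\sigma_a|$ meet, or where a nonzero $\sigma_a$ vanishes. Let $I_\nu:=[\Omega_\nu,\Omega_{\nu+1}]$.

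An *arrangement* is a continuous $2\pi$ periodic vector $d=(d_1,\dots,d_M)$ that lists the singular values of $A(\Omega)$, with multiplicity, at every $\Omega$. The decreasing order is one example. On each $I_\nu$ every $d_i$ equals one of the $|\sigma_a|$, so there are finitely many arrangements.

Suppose that $d_i=|\sigma_a|$ on $I_{\nu-1}$ and $d_i=|\sigma_b|$ on $I_\nu$. The *order of contact* $m_{i\nu}\in\{1,2,\dots,\infty\}$ is the larger of the orders of vanishing of $\sigma_a-\sigma_b$ and $\sigma_a+\sigma_b$ at $\Omega_\nu$. It is infinite exactly when $|\sigma_a|\equiv|\sigma_b|$. Define
$$\ell(d):=\sum_{i=1}^M\sum_{\nu=1}^J\frac1{m_{i\nu}},\qquad \ell(A):=\min_d\ell(d).\tag{2}$$
Notice that $\ell(A)>0$ if and only if $A$ is multiplexed.

A pair $(U,V)$ of rational para-unitary matrices is an *$\varepsilon$-SVD along $d$* if, for every $\Omega$,
$$\|U(\Omega)^HA(\Omega)V(\Omega)-S(\Omega)\|\le\varepsilon$$
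for some complex $M\times N$ diagonal matrix $S(\Omega)$ whose entries satisfy $|s_i(\Omega)|=d_i(\Omega)$.

From now on $\Lambda:=\log(1/\varepsilon)$ and $\varepsilon\to0$. The proofs use a small fixed parameter $\eta>0$. The constants $C,c$, and those implied by $O(\cdot)$, may depend on $A$ and $\eta$ but not on $\varepsilon$. The constant $C_0$ depends only on $A$ and the nodes.

## 3 A Lower Bound on the Degree

We use two known facts.

* **Kronecker's theorem** [13]. If $\Phi$ is a rational matrix with no poles on $S^1$, the form $(h,f)\mapsto\oint_{S^1}h^T\Phi f\,dz$ on bounded holomorphic vectors in the disc has rank equal to the McMillan degree of the poles of $\Phi$ in the disc.
* **Gaussian Gabor systems** [15]. If $b>2\pi$, the functions $\varphi_{t,\xi}(\tau):=\exp(j\xi\tau-(\tau-t)^2)$ with $(t,\xi)\in\mathbb Z\times b\mathbb Z$ form a Riesz sequence in $L^2(\mathbb R)$. In particular, all their finite Gram matrices are bounded below by $c_bI$ for some $c_b>0$.

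**Theorem 2.** *Every $\varepsilon$-SVD $(U,V)$ along an arrangement $d$ satisfies*
$$\deg U\ge\Big(\frac{\ell(d)}{2\pi^2}-o(1)\Big)\Lambda^2,$$
*where the term $o(1)$ does not depend on $U$ or $V$.*

*Proof.* **Step 1: eliminating $V$.** Let $u_i,v_i,\tilde u_a,\tilde v_a$ be the columns of $U,V,\widetilde U,\widetilde V$, and put $\alpha=\tilde u_a^Hu_i$, $\beta=\tilde v_a^Hv_i$. Both $\sigma_a\beta-s_i\alpha$ and $\sigma_a\alpha-\bar s_i\beta$ have modulus at most $\varepsilon$. Since
$$(\sigma_a^2-d_i^2)\alpha=\sigma_a(\sigma_a\alpha-\bar s_i\beta)+\bar s_i(\sigma_a\beta-s_i\alpha),$$
we obtain
$$\big||\sigma_a|-d_i\big|\,|\tilde u_a^Hu_i|\le\varepsilon.\tag{3}$$

Fix $\nu$, and choose the signs so that all $\sigma_a\ge0$ on $I_\nu$. Then $\sigma_a-\sigma_b$ vanishes at $\Omega_\nu$ to at least the order of $\sigma_a+\sigma_b$. Hence $|\sigma_a-\sigma_b|\le C\big||\sigma_a|-|\sigma_b|\big|$ near $\Omega_\nu$. By (3), the analytic matrix $X_\nu:=\widetilde U\operatorname{diag}(\sigma_a)\widetilde U^H$ satisfies
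$$U^HX_\nu U=\operatorname{diag}(g_1,\dots,g_M)+O(\varepsilon)\tag{4}$$
near $\Omega_\nu$. Here $g_i$ equals some $\sigma_a$ on the left of $\Omega_\nu$ and some $\sigma_b$ on the right, and $\sigma_b-\sigma_a$ vanishes to order exactly $m_{i\nu}$.

Let $K\ge2/\eta$ be an integer larger than all the finite $m_{i\nu}$. Choose a matrix polynomial $X(z)$ that agrees with $X_\nu$ to order $K$ at $z_\nu:=e^{j\Omega_\nu}$ for every $\nu$, and set $\Phi:=U^PXU$. The poles of $U^P$ in the disc mirror those of $U$ outside it. So the poles of $\Phi$ in the disc have total degree at most $\deg U$.

The map $w=w_\nu(z):=j(z_\nu-z)/(z_\nu+z)$ sends the disc onto the upper half-plane, and equals $\tan((\Omega-\Omega_\nu)/2)$ on $S^1$. On the arc $\Gamma_\nu:=\{z\in S^1:|w|\le\varepsilon^{\eta/2}\}$ we have $|w|^K\le\varepsilon$. Thus (4) gives
$$\Phi=\operatorname{diag}\big(p_i(w)+\mathbf 1_{w>0}\,q_i(w)\big)+O(\varepsilon)\quad\text{on }\Gamma_\nu,\tag{5}$$
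with fixed polynomials $p_i,q_i$. When $m_{i\nu}$ is finite, the lowest term of $q_i$ is $c_{i\nu}w^{m_{i\nu}}$ with $c_{i\nu}\ne0$.

**Step 2: test functions.** Let $b=2\pi(1+\eta)$. Consider all indices $\alpha=(i,\nu,t,\xi)$ such that $m=m_{i\nu}$ is finite, $(t,\xi)\in\mathbb Z\times b\mathbb Z$, and
$$t\ge\eta\Lambda,\qquad mt+\pi|\xi|\le(1-\eta)\Lambda.\tag{6}$$
For small $\eta$ this triangle has area $(1-\eta-m\eta)^2\Lambda^2/(\pi m)$. The number of indices is therefore at least $(\ell(d)-C_0\eta)\Lambda^2/(2\pi^2)$ for small $\varepsilon$, and it is $O(\Lambda^2)$.

With $w=w_\nu(z)$ and $\tau:=-\log(w/j)$, define
$$f_\alpha:=w^{-\frac{m+1}2}\varphi_{t,\xi}(\tau)\,e_i,\qquad h_\alpha:=w^{-\frac{m+1}2}\varphi_{t,-\xi}(\tau)\,\frac{dw}{dz}\,e_i .$$
A Gaussian in $\log|w|$ decays faster than any power of $w$ at $0$ and at $\infty$. These functions are thus holomorphic in the disc and continuous on its closure.

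On $S^1$ we have $|\operatorname{Im}\tau|=\pi/2$. So $|\varphi_{t,\pm\xi}(\tau)|\le Ce^{\pi|\xi|/2}e^{-(y-t)^2}$, where $y=-\log|w|$. Together with (6), this has two consequences.

* The squared $L^2(S^1)$ norms of $f_\alpha$ and $h_\alpha$ are at most $Ce^{mt+\pi|\xi|}\le C\varepsilon^{\eta-1}$.
* Outside $\Gamma_\nu$ we have $t-y\ge\eta\Lambda/2$, so both functions are $O(e^{-c\Lambda^2})$ there, even after multiplication by a fixed polynomial in $w$.

**Step 3: the rank.** Let $\mathcal M_{\alpha\beta}:=\oint h_\alpha^T\Phi f_\beta\,dz$. By Kronecker's theorem, $\operatorname{rank}\mathcal M\le\deg U$. By (5) and the two estimates above, $\mathcal M_{\alpha\beta}=O(\varepsilon^\eta)$ unless $\alpha$ and $\beta$ have the same $i$ and $\nu$. In that case, for $\beta=(i,\nu,t',\xi')$,
$$\mathcal M_{\alpha\beta}=\int_{\mathbb R}\big(p_i+\mathbf 1_{w>0}q_i\big)\,w^{-m-1}\varphi_{t,-\xi}(\tau)\varphi_{t',\xi'}(\tau)\,dw+O(\varepsilon^\eta).$$
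The term with $p_i$ vanishes by Cauchy's theorem. In the other term we rotate the path to the positive imaginary axis $w=je^{-\tau}$, $\tau\in\mathbb R$. Since $t,t'\ge\eta\Lambda$, the higher powers in $q_i$ contribute $O(\varepsilon^\eta)$, and
$$\mathcal M_{\alpha\beta}=c_{i\nu}\int_{\mathbb R}\overline{\varphi_{t,\xi}}\,\varphi_{t',\xi'}\,d\tau+O(\varepsilon^\eta).$$
So $\mathcal M$ differs by $O(\Lambda^2\varepsilon^\eta)$ in norm from a block diagonal matrix with uniformly bounded inverse. It is invertible for small $\varepsilon$, and $\deg U$ is at least the number of indices. Let $\eta\to0$. ∎

## 4 Para-Unitary Factors Attaining the Bound

We first build a holomorphic matrix that solves the problem to high accuracy but is only roughly unitary. We then make it exactly unitary, adding only $O(\Lambda)$ to the degree.

Fix $d$ and $0<\eta\le1/10$, and put $\theta:=\varepsilon^\eta$. To treat the two factors together, write
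$$H:=\begin{pmatrix}0&A\\A^H&0\end{pmatrix},\qquad D:=\begin{pmatrix}0&S\\S^H&0\end{pmatrix}.$$
Let $Z_\nu$ be the arc $|\Omega-\Omega_\nu|\le\varepsilon^2$, and let $Z$ be the union of these arcs.

### 4.1 A Roughly Unitary Solution

**Lemma 1.** *There is a Lipschitz periodic diagonal matrix $S(\Omega)$ with $|s_i|=d_i$ such that, for every small $\varepsilon$, some $F=F_1\oplus F_2$, holomorphic on the closed disc and with blocks of sizes $M$ and $N$, satisfies:*

* *(a) $\|F\|\le C$ and $\|F'\|\le C\varepsilon^{-3}$ on the closed disc, and $\|F^{-1}\|\le C/\theta$ on $S^1$;*
* *(b) $\|F^HF-I\|\le C\theta$ on $S^1\setminus Z$;*
* *(c) $\|HF-FD\|\le C\varepsilon$ on $S^1$;*
* *(d) each of $\det F_1$, $\det F_2$ has at most $(\ell(d)+C_0\eta)\Lambda^2/(2\pi^2)$ zeros in the disc.*

*Proof.* **Step 1: local decompositions.** On a neighbourhood of each $I_\nu$, take the analytic SVD $A=U_\nu S_\nu V_\nu^H$, ordered so that the $i$-th entry of $S_\nu$ has modulus $d_i$ on $I_\nu$. Choose the signs successively so that the $i$-th entry of $S_{\nu-1}-S_\nu$ vanishes to order $m_{i\nu}$ at $\Omega_\nu$, for $\nu=2,\dots,J$.

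At $\Omega_1+2\pi$ the same condition holds up to a sign. If this sign is wrong, multiply the $i$-th entries of $S_1,\dots,S_J$ by $e^{j\Omega/2}$, as in [1]. All these factors are absorbed in the columns of $V_\nu$.

Let $S:=S_\nu$ on $I_\nu$, let $Q_\nu:=U_\nu\oplus V_\nu$, and form $D_\nu$ from $S_\nu$ as above. Then $HQ_\nu=Q_\nu D_\nu$.

Take a cutoff $\chi_\nu$ of Gevrey class $3/2$, equal to $1$ near $I_\nu$ and supported on a slightly larger arc. The Fourier coefficients of $\chi_\nu Q_\nu$ are $O(\exp(-c|k|^{2/3}))$. Hence a Fourier sum $\widehat Q_\nu$ of order $r=O(\Lambda^{3/2})$ approximates $\chi_\nu Q_\nu$ within $\varepsilon$.

**Step 2: scalar filters.** Put $\mu_{i\nu}:=\min(m_{i\nu},1/\eta)$ for $i\le M$, and $\mu_{i\nu}:=1/\eta$ for $M<i\le N$. Let $a_{i\nu}$ be an outer function in the disc with boundary modulus
$$|a_{i\nu}|=\begin{cases}1&\text{on }I_\nu,\\ \min(\theta,\varepsilon x^{-\mu})&\text{at distance }x>0\text{ from }I_\nu,\end{cases}\tag{7}$$
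where $\mu$ is $\mu_{i\nu}$ or $\mu_{i,\nu+1}$, according to the nearer endpoint. For a number $\delta\in[\varepsilon^3/2,\varepsilon^3]$ to be chosen later, define
$$G_\nu:=\operatorname{diag}(a_{i\nu})_{i\le M}\oplus\operatorname{diag}(a_{i\nu})_{i\le N},\qquad F(z):=z^r\sum_{\nu=1}^J\widehat Q_\nu(z)\,G_\nu(e^{-\delta}z).$$
The bounds on $F$ and $F'$ follow from $|a_{i\nu}|\le1$ and Cauchy's estimate.

The Poisson kernel at radius $e^{-\delta}$ has mass $O(\varepsilon)$ beyond the distance $\varepsilon^2/2$. We apply this to $\log|a_{i\nu}|$, which is $O(\Lambda)$, and to $|a_{i\nu}|$. For $z\in S^1\setminus Z$ we find that $|a_{i\nu}(e^{-\delta}z)|$ is $1-O(\Lambda\varepsilon)$ on $I_\nu$, and at most $C\min(\theta,\varepsilon x^{-\mu})$ elsewhere. In particular
$$F=z^rQ_\nu\,G_\nu(e^{-\delta}z)+O(\theta)\quad\text{on }I_\nu\setminus Z.\tag{8}$$
This proves (b), and the bound on $F^{-1}$ outside $Z$.

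Since $G_\nu$ commutes with $D$,
$$HF-FD=z^r\sum_\nu\chi_\nu Q_\nu(D_\nu-D)\,G_\nu(e^{-\delta}z)+O(\varepsilon).$$
The $i$-th entry of $S_\nu-S$ is zero on $I_\nu$ and is $O(x^\mu)$ at distance $x$ from it. Its product with $a_{i\nu}(e^{-\delta}z)$ is therefore $O(\varepsilon)$ outside $Z$ and $O(\varepsilon^2)$ on $Z$. This proves (c).

**Step 3: invertibility near a node.** Put $\kappa:=\eta\Lambda/\pi$. On the real line the function $w^{j\kappa}$, holomorphic for $\operatorname{Im}w>0$, has modulus $1$ for $w>0$ and $\theta$ for $w<0$. By (7), so does $a_{i\nu}(e^{j(\Omega_\nu+w)})$ for $|w|<\varepsilon$.

The logarithm of their quotient has real part $O(\Lambda)$ on the upper half-disc $|w|<\varepsilon$, and this real part vanishes on the diameter. By reflection, the quotient is a unimodular constant up to $O(\Lambda\varepsilon)$ for $|w|\le2\varepsilon^2$. In the same way $a_{i,\nu-1}$ is comparable with $\theta w^{-j\kappa}$.

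On $Z_\nu$, with $x=\Omega-\Omega_\nu$ and $w=x+j\delta$, it follows that
$$F=z^rw^{j\kappa}\,T_0\,(I+\zeta T)+O(\Lambda\varepsilon),\qquad \zeta:=\theta w^{-2j\kappa}.\tag{9}$$
Here $T_0,T$ are block diagonal unitary matrices that depend on $\nu$ and $\varepsilon$, but not on $x$ or $\delta$. Explicitly,
$$|\zeta|=e^{-2\kappa\arctan(x/\delta)},\qquad \arg\zeta=-2\kappa\log\delta-\kappa\log(1+x^2/\delta^2).$$

As $\delta$ varies in $[\varepsilon^3/2,\varepsilon^3]$, the point $\delta^{-2j\kappa}$ covers $S^1$. We can thus choose $\delta$ so that $|1+\omega\delta^{-2j\kappa}|\ge c$ for all the $J(M+N)$ eigenvalues $\omega$ of the matrices $T$.

If $|x|\le\delta/\kappa$, then $\arg\zeta$ is within $1/\kappa$ of its value at $x=0$. If $|x|>\delta/\kappa$, then $\big|\log|\zeta|\big|\ge1$. In both cases $|1+\omega\zeta|$ is bounded below by a positive constant. As $|w^{j\kappa}|\ge\theta$, (9) gives $\|F^{-1}\|\le C/\theta$ on $Z_\nu$, and (a) is proved.

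**Step 4: counting the zeros.** We follow the argument of $\det F_k$, $k=1,2$, around $S^1$. The errors in (8) and (9) change the determinants by factors $1+o(1)$. The factors $z^r$ and $Q_\nu$ contribute $O(\Lambda^{3/2})$.

On $Z_\nu$ the net contribution of $w^{j\kappa}$ is zero. A factor $1+\omega\zeta$ stays in the right half-plane where $|\zeta|\le1$, and $(1+\omega\zeta)/(\omega\zeta)$ does so where $|\zeta|\ge1$. This factor therefore contributes at most $2\kappa(\Lambda+1)+2\pi$ in absolute value. Altogether $Z$ contributes at most $C_0\eta\Lambda^2$.

It remains to follow $a_{i\nu}(e^{-\delta}z)$ along $I_\nu\setminus Z$. At the ends of this arc, replacing $\delta$ by $0$ changes the argument by $O(1)$. With $\lambda:=-\log|a_{i\nu}|$, on the interior of $I_\nu$ we have
$$\arg a_{i\nu}(e^{j\Omega})=\text{const}-\frac1{2\pi}\int_0^{2\pi}\cot\frac{\Omega-u}2\,\lambda(u)\,du .$$
At distance $x\le1$ from $I_\nu$, (7) gives $\lambda\le\eta\Lambda+(\Lambda+\mu\log x)_+$. So each endpoint contributes to the increase of the argument at most
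$$\frac1\pi\int_0^1\frac{\eta\Lambda+(\Lambda+\mu\log x)_+}{x+\varepsilon^2}\,dx+O(\Lambda)\le\frac{\Lambda^2}{2\pi\mu}+\eta\Lambda^2 .$$
Every node is an endpoint of two arcs, and $\sum_{i,\nu}1/\mu_{i\nu}\le\ell(d)+NJ\eta$. Summing and dividing by $2\pi$ gives (d). ∎

### 4.2 Restoring Exact Unitarity

The inner factor of $F$ is unitary and has the right degree, but it need not satisfy (c). We show that it does solve the problem for a nearby trigonometric polynomial of low order, and that a cheap correction carries this polynomial back to $H$.

**Lemma 2.** *Let $S$ and $F$ be as in Lemma 1, and let $n_k$ be the number of zeros of $\det F_k$ in the disc. There are rational para-unitary $U,V$, holomorphic on the closed disc, such that*
$$\deg U\le n_1+O(\Lambda),\qquad\deg V\le n_2+O(\Lambda),\qquad\|U^HAV-S\|\le C\varepsilon/\theta^2\ \text{ on }S^1 .$$

*Proof.* We may replace $A$ by a Fourier sum of order $p=O(\Lambda)$, since this changes it by at most $\varepsilon$ and preserves (c).

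**Step 1: the outer factor.** Dividing out the zeros of $\det F$ one at a time from the right, we write $F=YB$. Here $B=B_1\oplus B_2$ is a finite Blaschke–Potapov product with $\deg B_k=n_k$, and $Y$ is block diagonal, holomorphic and invertible on the closed disc. We normalize $Y(0)$ to be positive definite.

On $S^1$ the matrices $Y$ and $F$ have the same singular values. Hence $\Delta:=Y-Y^{-H}$ is $O(\theta)$ outside $Z$ and $O(1/\theta)$ on $Z$. Its mean is $Y(0)-Y(0)^{-1}$, so $Y(0)=I+O(\theta)$. Moreover, $Y-Y(0)$ is the projection of $\Delta$ onto the positive frequencies.

This projection is bounded in $L^q$ for $1<q<\infty$. We use $q=4/\eta$ for the part of $\Delta$ outside $Z$, and $q=2$ for the part on $Z$. Chebyshev's inequality gives
$$\operatorname{meas}\{\Omega:\|Y-I\|>\sqrt\theta\}\le C\varepsilon^2+C\varepsilon^2\theta^{-3}\le C\varepsilon^{3/2}.\tag{10}$$

**Step 2: a matrix of low order.** Let $H_1:=BDB^H$, which is Hermitian on $S^1$. By (c),
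$$YH_1=FDB^H=HY+O(\varepsilon),\qquad\text{so}\qquad H_1=Y^{-1}HY+O(\varepsilon/\theta).\tag{11}$$
Notice that $Y^{-1}HY$ has no frequencies below $-p$.

By (a), the $O(\Lambda^2)$ zeros of $\det F$ in the disc have distance at least $c\theta\varepsilon^3$ from $S^1$. Thus $H_1$ has Lipschitz constant $O(\varepsilon^{-4})$, and it lies within $\varepsilon$ of its Fourier sum of order $K=\lceil\varepsilon^{-6}\rceil$.

The projection onto the frequencies $-K\le k<-p$ has norm $O(\log K)=O(\Lambda)$ in $L^\infty$. By (11), it maps $H_1$ to a function of size $O(\Lambda\varepsilon/\theta)$. Since $H_1$ is Hermitian, the same holds for the frequencies $p<k\le K$. Consequently the Fourier sum $H_2$ of $H_1$ of order $p$ satisfies
$$\|H_2-BDB^H\|\le C\Lambda\varepsilon/\theta,\qquad\|HY-YH_2\|\le C\Lambda\varepsilon/\theta.\tag{12}$$
Like $H$, it is Hermitian and has zero diagonal blocks.

**Step 3: a correction of low degree.** For each $\Omega$, the operator $\mathcal L:W\mapsto HW-WH_2$ is self-adjoint for the Frobenius product. Put $\gamma:=\varepsilon/\theta^2$ and
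$$X:=(1+\mathcal L^2/\gamma^2)^{-1}I .$$
The matrix $X$ is rational in $z$ of degree $O(\Lambda)$. It is block diagonal, because $\mathcal L^2$ preserves block diagonal matrices. By the spectral theorem,
$$\|HX-XH_2\|\le C\gamma,\qquad\|X-Y\|_F\le\|I-Y\|_F+\|\mathcal LY\|_F/\gamma .$$
By (12), the last term is $O(\Lambda\theta)$. Hence $X=I+O(\sqrt\theta)$ outside the set in (10).

Bernstein's inequality gives $\|d\mathcal L/d\Omega\|=O(\Lambda)$. Factoring $1+\mathcal L^2/\gamma^2=(1+j\mathcal L/\gamma)(1-j\mathcal L/\gamma)$, we obtain $\|dX/d\Omega\|=O(\Lambda/\gamma)$. Every point of $S^1$ is within $C\varepsilon^{3/2}$ of the complement of the set in (10). Therefore $X=I+O(\sqrt\theta)$ on all of $S^1$.

**Step 4: making the correction unitary.** Let $P$ be the Taylor polynomial of $(1+t)^{-1/2}$ of degree $\lceil2/\eta\rceil$, and set $X_1:=X\,P(X^PX-I)$. Then $X_1$ is close to $I$, and it is within $O(\varepsilon)$ of the unitary polar factor of $X$. Since $X^HX$ commutes with $H_2$ up to $O(\gamma)$, we still have $HX_1-X_1H_2=O(\gamma)$.

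The Cayley transform $\Psi:=(I-X_1)(I+X_1)^{-1}$ is skew-Hermitian on $S^1$ up to $O(\varepsilon)$. With $\Psi_0:=(\Psi-\Psi^P)/2$, the matrix
$$W:=(I-\Psi_0)(I+\Psi_0)^{-1}=W_1\oplus W_2$$
is exactly para-unitary and equals $X_1+O(\varepsilon)$. The number of rational operations used depends only on $\eta$, so $\deg W=O(\Lambda)$.

Let $\beta$ be a scalar Blaschke product of degree $O(\Lambda)$ that cancels the poles of $W$ in the disc. Put $U:=\beta W_1B_1$ and $V:=\beta W_2B_2$. By (12),
$$(U\oplus V)^HH(U\oplus V)=B^HH_2B+O(\gamma)=D+O(\gamma).$$
The upper right block of this identity is the claim. ∎

**Theorem 3.** *Let $A$ be holomorphic on $S^1$ and let $d$ be an arrangement. As $\varepsilon\to0$, the least value of $\max(\deg U,\deg V)$ among the $\varepsilon$-SVDs along $d$ is*
$$\Big(\frac{\ell(d)}{2\pi^2}+o(1)\Big)\log^2\frac1\varepsilon .$$
*The same formula holds if $U$ and $V$ are required to be holomorphic on the closed disc.*

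*Proof.* The lower bound is Theorem 2. Lemmas 1 and 2 give accuracy $C\varepsilon^{1-2\eta}$ with degree at most $(\ell(d)+C_0\eta)\Lambda^2/(2\pi^2)+O(\Lambda)$, and $\eta$ is arbitrarily small. ∎

With $z^{-1}$ as the unit delay, the constructed $U^P$ and $V^P$ are causal and stable. If $V$ itself must be causal and stable, one can use $V/\det V$, whose degree is $(N-1)\deg V$. We do not claim that the constant is optimal under this further constraint.

## 5 The Optimal Crosstalk

In (1) no arrangement is prescribed. We now show that every accurate pair of factors follows one.

**Theorem 4.** *If $A$ is holomorphic on $S^1$ and multiplexed, then*
$$\lim_{n\to\infty}\frac{\log E_n(A)}{\sqrt n}=-\pi\sqrt{\frac2{\ell(A)}} .$$
*If $A$ is also para-Hermitian, with $\ell$ and multiplexing defined instead through its analytic eigenvalues, the same limit holds under the constraint $V=U$.*

*Proof.* An $\varepsilon$-SVD has off-diagonal part at most $2\varepsilon$. Conversely, suppose that $\|\operatorname{off}(U^HAV)\|\le\varepsilon$ on $S^1$, and let $s_i$ be the diagonal entries. By Weyl's inequality, the continuous functions $|s_i|$ are at each point within $\varepsilon$ of the singular values, taken in some order.

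Fix a small $\rho>0$ with the following property. Within distance $\rho$ of a node, the gaps between the functions $|\sigma_a|$ that meet at the node are nondecreasing with the distance from it, and groups with different values at the node stay in disjoint intervals.

Let $\varepsilon$ be small. On $I_\nu$ with these neighbourhoods removed, each $|s_i|$ stays within $\varepsilon$ of a single $|\sigma_a|$, and the multiplicities match. Set $d_i:=|\sigma_a|$ on $I_\nu$. Near a node $|s_i|$ cannot leave its group, so $d$ is an arrangement.

At a point near a node, $d_i$ and the singular value closest to $|s_i|$ cannot be separated by a gap wider than $2\varepsilon$ between consecutive singular values. Such a gap would persist out to distance $\rho$, and $|s_i|$ would have to cross its midpoint. Hence $\big||s_i|-d_i\big|\le2M\varepsilon$ everywhere, and $(U,V)$ is a $(2M+1)\varepsilon$-SVD along $d$.

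There are finitely many arrangements. By Theorem 3, the least degree that gives crosstalk at most $\varepsilon$ is thus $(\ell(A)/(2\pi^2)+o(1))\Lambda^2$. Inverting this relation proves the first claim.

In the para-Hermitian case, add a multiple of $I$ to make $A$ positive definite. This does not change $\operatorname{off}(U^PAU)$, and it turns the eigenvalues into singular values. The lower bound follows by taking $V=U$. For the upper bound, (3) shows that any $\varepsilon$-SVD satisfies $Au_i=d_iu_i+O(\varepsilon)$. ∎

When the crossings are simple, the constant depends only on the number of pseudo-circulant blocks in [1].

**Proposition 1.** *Suppose that the $M$ functions $|\sigma_a|$ are pairwise distinct, that no three take the same value at the same point, and that all their contacts have order one. If they form $R$ orbits under the shift by $2\pi$, then $\ell(A)=2(M-R)$. The decreasing arrangement has cost $2c_A$, where $c_A$ is the number of contacts per period at which two of the functions change order.*

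*Proof.* On the cylinder $S^1\times\mathbb R$, the graphs of the $|\sigma_a|$ form $R$ closed curves. An arrangement is obtained by exchanging the two continuations at some of the contacts, so as to leave $M$ closed curves. Each exchange costs $2$ and changes the number of curves by one. Hence $\ell(A)\ge2(M-R)$.

For the converse, we make exchanges only where two curves change order. After such an exchange they no longer change order there. If a closed curve still winds $k\ge2$ times, it is the graph of a $2\pi k$ periodic function $f$. The difference $f(\Omega+2\pi)-f(\Omega)$ has mean zero and isolated zeros, so it changes sign somewhere. An exchange at that point splits the curve in two. After $M-R$ steps we have an arrangement.

Finally, the decreasing arrangement makes an exchange exactly at the $c_A$ changes of order. ∎

**Example 1.** Let $C_k(z)$ be the $k\times k$ pseudo-circulant matrix with ones on the diagonal and the subdiagonal, $z^{-1}$ in the upper right corner, and zeros elsewhere, where $k\ge2$. Its singular values $2|\cos((\Omega+2\pi a)/2k)|$ form one orbit and satisfy the hypotheses of Proposition 1. Therefore
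$$E_n(C_k)=\exp\Big(-(1+o(1))\,\pi\sqrt{n/(k-1)}\Big).$$
The $2\times3$ example of [1] has the same singular values as $C_2$, so its optimal crosstalk is $e^{-(\pi+o(1))\sqrt n}$. △

**Example 2.** The $4\times4$ example of [1] has singular values $4|\cos y|$, $4|\sin y|$, $8\cos^2y$ and $8\sin^2y$, with $y=\Omega/4$. They form two orbits and satisfy the hypotheses of Proposition 1, so $\ell(A)=4$.

For $0\le y<\pi/2$ there are six changes of order. Two occur at $y=\pi/4$, one each at $\pi/6$ and $\pi/3$, and one each where $\cos y$ or $\sin y$ equals $(\sqrt{17}-1)/4$. The decreasing arrangement thus costs $12$. Asymptotically, ordering the subchannels by gain triples the number of delays. △

**Example 3.** For a constant $c>2$, let
$$A_0(z)=\begin{pmatrix}c&1+z^{-1}\\1+z&c\end{pmatrix}.$$
Its singular values are $f_\pm=c\pm2\cos(\Omega/2)$, and $\ell(A_0)=2$. Given $m$, Hermite interpolation provides a real trigonometric polynomial $g$ that agrees to order at least $m$ with $f_+$ at $\Omega=\pm1$ and with $f_-$ at $\Omega=0$. We can take $g-c$ independent of $c$, and then $c$ so large that $g>0$. The matrix $A_0\oplus g$ has the following arrangement.

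| | $[-\pi,-1]$ | $[-1,0]$ | $[0,1]$ | $[1,\pi]$ |
|---|---|---|---|---|
| $d_1$ | $f_+$ | $g$ | $f_-$ | $f_-$ |
| $d_2$ | $f_-$ | $f_-$ | $g$ | $f_+$ |
| $d_3$ | $g$ | $f_+$ | $f_+$ | $g$ |

Since $f_\pm(\Omega+2\pi)=f_\mp(\Omega)$, no change of branch occurs at $\pi$. The six changes in the table give $\ell(A_0\oplus g)\le6/m$. Appending a channel that is already decoupled thus divides the asymptotic degree by at least $m/3$. In particular, diagonalizing the pseudo-circulant blocks one at a time can be worse than the optimum by an arbitrarily large factor. △

## 6 Conclusions

For a fixed multiplexed matrix, we have found the leading term of the number of delays needed to bring the crosstalk uniformly below $\varepsilon$. It is $\ell(A)\log^2(1/\varepsilon)/(2\pi^2)$, and it depends only on how the singular values meet. The singular vectors, the sign changes and the requirement of exact losslessness do not affect it.

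We have not determined the lower-order terms, or the corresponding constants for real coefficients and for the mean-square crosstalk. The construction is asymptotic, and turning it into a numerically stable design method remains open.
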